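# A VISCOSITY SPLITTING ALGORITHM WITH NONSUMMABLE PERTURBATIONS: CANCELLATION, NOISE AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latif, Al-Mazrooei and Qin studied a viscosity splitting algorithm with summable perturbations for two accretive operators and infinitely many nonexpansive mappings. We prove its strong convergence when the weighted perturbation is the sum of a small term, a telescoping term and a martingale difference with a moment or tail condition. The last two terms need only be small when measured by the modulus of smoothness. The space is uniformly convex and uniformly smooth, a common solution exists, and the operator weights and step sizes are nondegenerate. In $L_p$, $1<p<\infty$, we characterize the amplitudes for which all martingale perturbations are tolerated. In infinite-dimensional $L_p$, with viscosity weights $n^{-a}$, we find the exact decay exponent required of deterministic perturbations with a prescribed order of cancellation.

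**Key Words and Phrases:** Accretive operator, nonexpansive mapping, viscosity method, splitting method, perturbation, martingale, modulus of smoothness.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J26, 60F15, 65K15.

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$ and identity $Id$. When $E$ is smooth, $\mathfrak j(x)$ is the unique functional with $\langle x,\mathfrak j(x)\rangle=\|x\|^2=\|\mathfrak j(x)\|^2$. The letters $c,C$ denote positive constants independent of the running indices. The modulus of smoothness is
$$\rho(t)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\right\}.$$
If $\dim E=1$, we use the larger function $\sqrt{1+t^2}-1$ instead. The space is uniformly smooth if $\rho(t)=o(t)$ as $t\to0$, and $q$-uniformly smooth, $1<q\le2$, if $\rho(t)\le Ct^q$. For $1<p<\infty$, $L_p$ is uniformly convex and $\min\{p,2\}$-uniformly smooth. The function $\rho$ is convex and increasing, and by [12, Section 1.e],
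$$\tfrac13\min\{t,t^2\}\le\rho(t)\le t,\qquad \rho(st)\le C(1+s^2)\rho(t)\qquad(s,t\ge0).\tag{1.1}$$

For nonexpansive mappings $N_1,N_2,\dots$ on $E$ and fixed numbers $0<\zeta_k\le\zeta<1$, put
$$V_{n,n+1}=Id,\qquad V_{n,k}=(1-\zeta_k)Id+\zeta_kN_kV_{n,k+1},\qquad W_n=V_{n,1}.$$
If $z$ is a common fixed point, then $\|W_{n+1}x-W_nx\|\le2\zeta^{n+1}\|x-z\|$. Hence $W_n$ converges uniformly on bounded sets to a nonexpansive mapping $W$. If moreover $E$ is strictly convex, then $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(N_i)$ by [19].

An operator $P:E\to2^E$ is accretive if $\|x-y\|\le\|x-y+r(x'-y')\|$ whenever $x'\in Px$, $y'\in Py$ and $r>0$. It is $m$-accretive if also each $Id+rP$ is onto. Its resolvents $Res_r^P=(Id+rP)^{-1}$ are then nonexpansive on $E$.

We study the algorithm of Latif, Al-Mazrooei and Qin [11]:
$$\begin{cases}x_1\in E,\quad z_n=(1-\delta_n)W_nx_n+\delta_nx_n,\\ x_{n+1}=\alpha_nf(z_n)+\beta_nz_n+\gamma_nRes^P_{r_n}(x_n+y_n-r_nQx_n).\end{cases}\tag{1.2}$$
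We write $Y_n=\gamma_ny_n$ for the weighted perturbation. The parameters and the data are nonrandom and satisfy the following conditions.

**(C)** $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$, $\alpha_n+\beta_n+\gamma_n=1$, $\{r_n\}$ is positive and bounded, and
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\liminf\beta_n\gamma_n>0,\quad\limsup\delta_n<1,\quad\liminf r_n>0.$$

**(D)** $f:E\to E$ is a contraction with constant $\kappa<1$, each $N_i$ is nonexpansive, $P$ is $m$-accretive, $Id-\lambda Q:E\to E$ is nonexpansive for some $\lambda>\limsup r_n$, and
$$\Omega=\bigcap_i\mathrm{Fix}(N_i)\cap(P+Q)^{-1}(0)\ne\emptyset.$$

Theorem 2.1 of [11] asserts strong convergence of (1.2) in uniformly convex, $q$-uniformly smooth spaces with smoothness constant $K_q$. It assumes that the five parameter sequences have bounded variation and that $\sum\|y_n\|<\infty$. It takes $Q$ to be $\eta$-inverse strongly accretive with $\limsup r_n<\lambda:=(q\eta/K_q)^{1/(q-1)}$, and then $Id-\lambda Q$ is nonexpansive by the first estimate of its proof. The condition $\limsup\delta_n<1$ is not printed there. Some such condition is needed, because $\delta_n\equiv1$ removes the $N_i$ from (1.2).

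For Halpern-type splitting of accretive operators, see López, Martín-Márquez, Wang and Xu [13]. The usual alternative to summability is $\|y_n\|=o(\alpha_n)$; see [2, 5]. Recent quantitative work on inexact Halpern iterations is in [6]. Aoyama and Toyoda [1] treated exact Halpern iterations without variation conditions or $q$-smoothness, so we claim no novelty for removing those assumptions. Martingale errors have been studied in finite dimensions for regularized projection methods [9], Mann iterations [3] and Halpern iterations [4].

The conditions $\sum\|y_n\|<\infty$ and $\|y_n\|=o(\alpha_n)$ take no account of cancellation. Classical stochastic approximation does [10, 15], but there the operator is multiplied by a vanishing gain. In (1.2) the operators act with weights of order one, so they can turn an oscillating error into a drift or resonate with it. We determine how much cancellation helps in spite of this.

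* Theorem 2.1 allows $Y_n=e_n+(v_{n+1}-v_n)+m_n$, where $v_n$ and the martingale difference $m_n$ are measured through $\rho$.
* Theorem 2.2 gives a necessary and sufficient condition on the amplitudes of martingale errors, in a class of spaces containing $L_p$.
* Theorem 2.3 concerns $\alpha_n=n^{-a}$, $0<a\le1$, and nonrandom errors satisfying, for some $b>0$ and $\theta\in[0,1]$,
$$\|Y_n+\dots+Y_{n+l-1}\|\le Cn^{-b}l^\theta\qquad(n,l\ge1).\tag{1.3}$$
In infinite-dimensional $L_p$, all such errors are tolerated for all data if and only if $b>a\max\{1/p,(1+\theta)/2\}$. The known condition $b>a$ is the endpoint $\theta=1$.

To our knowledge, these thresholds for $\theta<1$ and for martingale errors are new even in Hilbert spaces. Several tools are classical. The decomposition into a martingale and a telescoping term is due to Gordin [7]; see [15] for algorithms. The link between smoothness and martingale laws of large numbers is in [8]. The exponential series below is of Prokhorov's type [17], and the subdivision in Theorem 2.3 is modelled on Young integration [22].

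Divide $\mathbb N$ into consecutive integer intervals $I_k=[n_k,n_{k+1})$, $n_1=1$, each as short as possible subject to $\sum_{I_k}\alpha_n\ge1$. Then $\sum_{I_k}\alpha_n\le2$. Call a real sequence $\{\xi_n\}$ **negligible** if
$$\max_{J\subset I_k}\sum_{n\in J}\xi_n\to0\qquad(k\to\infty),$$
where $J$ runs through all subintervals, including the empty one. This is a one-sided form of the Kushner–Clark condition [10]. For $\xi_n\ge0$ it means $\sum_{I_k}\xi_n\to0$, and then $\{\xi_{n+1}\}$ is negligible too. Negligibility passes to sums, positive multiples and smaller sequences. It holds if $\sum\xi_n$ converges or $\xi_n=o(\alpha_n)$.

We need six lemmas.

**Lemma 1.1.** *Let $s_n\ge0$, $\limsup(s_{n+1}-s_n)\le0$ and $c,\varepsilon>0$, and let $\{\xi_n\}$ be negligible. If $s_{n+1}\le s_n-c\alpha_n+\xi_n$ for all large $n$ with $s_n\ge\varepsilon$, then $\limsup s_n\le\varepsilon$.*

*Proof.* A finite interval $J\subset[m,\infty)$ meets at most $2+\sum_J\alpha_n$ blocks. Hence, for some numbers $\eta_m\to0$,
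$$\sum_J(\xi_n-c\alpha_n)\le2\eta_m-(c-\eta_m)\sum_J\alpha_n.$$
Since $s_n\ge0$, it follows that $s_n<\varepsilon$ infinitely often. If $n$ is large, $s_n\ge\varepsilon$, and $m<n$ is the last index with $s_m<\varepsilon$, then $s_n\le s_{m+1}+2\eta_m\le\varepsilon+o(1)$. □

**Lemma 1.2.** *Let $E$ be smooth, $\|u\|=1$, $h\in E$, $s>0$, and $\varphi\in E^*$ with $\|\varphi\|\le1$. Then*
$$\|su+h\|\le s+\langle h,\mathfrak j(u)\rangle+2s\rho(\|h\|/s),\tag{1.4}$$
$$\langle h,\varphi-\mathfrak j(u)\rangle\le s(1-\langle u,\varphi\rangle)+2s\rho(\|h\|/s).\tag{1.5}$$
*The last term is nonincreasing in $s$.*

*Proof.* We have $\|su+h\|+\|su-h\|\le2s+2s\rho(\|h\|/s)$ and $\|su-h\|\ge s-\langle h,\mathfrak j(u)\rangle$. This gives (1.4). Then (1.5) follows from $\langle su+h,\varphi\rangle\le\|su+h\|$. The monotonicity follows from the convexity of $\rho$ and $\rho(0)=0$. □

**Lemma 1.3.** [21] *For each ball in a uniformly convex space there is a continuous, strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that, for $x,y$ in the ball and $s\in[0,1]$,*
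$$\|sx+(1-s)y\|^2\le s\|x\|^2+(1-s)\|y\|^2-s(1-s)g(\|x-y\|).$$

**Lemma 1.4.** *Let $E$ be uniformly smooth, and let $M:E\to E$ be nonexpansive with $F=\mathrm{Fix}(M)\neq\emptyset$. There is a unique sunny nonexpansive retraction $Proj_F^E$ onto $F$. If $u\in E$, $\bar u=Proj^E_Fu$, and $\{w_n\}$ is bounded with $w_n-Mw_n\to0$, then*
$$\limsup\langle u-\bar u,\mathfrak j(w_n-\bar u)\rangle\le0.$$

*Proof.* By Reich's theorem [18], the retraction exists and the solutions of $u_s=su+(1-s)Mu_s$ converge to $\bar u$ as $s\downarrow0$. Since $Id-M$ is accretive,
$$\langle u-u_s,\mathfrak j(w_n-u_s)\rangle\le s^{-1}\|w_n-Mw_n\|\,\|w_n-u_s\|.$$
Let $n\to\infty$ and then $s\downarrow0$, using the uniform continuity of $\mathfrak j$ on bounded sets. □

**Lemma 1.5.** *For unit vectors $u_n,\dots,u_m$ in $L_p$, $1<p<\infty$,*
$$1-\langle u_n,\mathfrak j(u_m)\rangle\le C_p(m-n)\sum_{i=n}^{m-1}\big(1-\langle u_i,\mathfrak j(u_{i+1})\rangle\big).$$

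*Proof.* Write $s^{[r]}=|s|^r\operatorname{sgn}s$. We use the standard fact that
$$\tfrac1p|s|^p+(1-\tfrac1p)|t|^p-st^{[p-1]}\qquad\text{and}\qquad(s^{[p/2]}-t^{[p/2]})^2$$
are comparable, with constants depending only on $p$. This is clear for $t=0$, and otherwise homogeneity and symmetry reduce it to $t=1$. Both expressions are then continuous and positive for $s\ne1$, of exact order $(s-1)^2$ near $1$, and of exact order $|s|^p$ at infinity.

By integration, $1-\langle u,\mathfrak j(w)\rangle$ is comparable to $\|u^{[p/2]}-w^{[p/2]}\|_2^2$ for unit vectors $u,w$. Now apply the triangle inequality in $L_2$ and the Cauchy–Schwarz inequality. □

**Lemma 1.6.** [16] *There is an absolute constant $A\ge1$ such that, for independent uniformly distributed signs $\epsilon_n$, all $w\in\ell_2$ and all $t>0$,*
$$\mathbb P\Big(\sum\epsilon_nw_n\ge A^{-1}K(w,t)\Big)\ge A^{-1}e^{-At^2},$$
*where $K(w,t)=\inf\{\|w'\|_1+t\|w''\|_2:w=w'+w''\}$.*

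## 2. Main results

Random vectors are strongly measurable, and $\{\mathcal F_n\}_{n\ge0}$ is a filtration. A martingale difference $m_n$ is integrable and $\mathcal F_n$-measurable, with $\mathbb E(m_n\mid\mathcal F_{n-1})=0$. For numbers $\sigma_n\ge0$ we consider the condition
$$\sum_{k}\exp\Big(-\varepsilon\Big/\sum_{n\in I_k}\sigma_n^2\Big)<\infty\quad\text{for every }\varepsilon>0,\tag{2.1}$$
in which a term with zero denominator is read as $0$.

**Theorem 2.1.** *Let $E$ be uniformly convex and uniformly smooth, and assume (C) and (D). Let $\{y_n\}$ be adapted to $\{\mathcal F_n\}$, and suppose that*
$$\gamma_ny_n=e_n+(v_{n+1}-v_n)+m_n,\tag{2.2}$$
*where $\{\|e_n\|+\rho(\|v_n\|)\}$ is almost surely negligible and $\{m_n\}$ is a martingale difference sequence satisfying one of the following conditions.*

**(M1)** *$\sum\mathbb E\rho(\|m_n\|)<\infty$.*

**(M2)** *There are numbers $\sigma_n\ge0$ satisfying (2.1), with $\{\rho(\sigma_n)\}$ negligible, such that $\mathbb E(\exp(\|m_n\|^2/\sigma_n^2)\mid\mathcal F_{n-1})\le3$. For $\sigma_n=0$ this means $m_n=0$.*

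*Then, almost surely, the sequence (1.2) converges strongly to the unique point $\bar x$ with $\bar x=Proj^E_\Omega f(\bar x)$.*

The choice $m_n=0$ gives a deterministic theorem. The further choice $v_n=0$ covers both $\sum\|y_n\|<\infty$ and $\|y_n\|=o(\alpha_n)$.

*Proof.* The mapping $T=Res^P_\lambda(Id-\lambda Q)$ is nonexpansive, with $\mathrm{Fix}(T)=(P+Q)^{-1}(0)$. By strict convexity, $M=\frac12(W+T)$ has fixed point set $\Omega$. Thus $\bar x$ exists and is unique, by Lemma 1.4 and the contraction principle.

Replacing $P,Q$ by $P+Q\bar x$, $Q-Q\bar x$ changes neither (1.2) nor $T$. We may therefore assume $Q\bar x=0\in P\bar x$. Put
$$G=Id-\lambda Q,\qquad U_n=N_1V_{n,2},\qquad t_n=r_n/\lambda,\qquad\tau_n=\zeta_1(1-\delta_n).$$
The mappings $G$ and $U_n$ are nonexpansive and fix $\bar x$. Moreover,
$$Id-r_nQ=(1-t_n)Id+t_nG,\qquad z_n=(1-\tau_n)x_n+\tau_nU_nx_n.$$
We consider only large $n$, for which $\beta_n,\gamma_n,t_n,\tau_n$ lie in a fixed compact subset of $(0,1)$.

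*Step 1. The unperturbed sequence.* This step follows known arguments [1, 14]. Let $x'_n,z'_n$ be generated by (1.2) with $y_n=0$. The sequence $\{x'_n\}$ is bounded, because
$$\|x'_{n+1}-\bar x\|\le\max\{\|x'_n-\bar x\|,\ \|f(\bar x)-\bar x\|/(1-\kappa)\}.$$
Set $\Phi(x)=\|x-\bar x\|^2$, $w_n=x'_n-r_nQx'_n$ and $R_n=Res^P_{r_n}w_n$. Accretivity gives $\Phi(R_n)\le\Phi(\frac12(w_n+R_n))$. Lemma 1.3 therefore yields
$$\begin{aligned}\Phi(z'_n)&\le\Phi(x'_n)-\tau_n(1-\tau_n)g(\|x'_n-U_nx'_n\|),\\ \Phi(w_n)&\le\Phi(x'_n)-t_n(1-t_n)g(\|x'_n-Gx'_n\|),\\ \Phi(R_n)&\le\Phi(w_n)-\tfrac12g(\|w_n-R_n\|).\end{aligned}$$
Let $\Delta_n$ be the sum of these three values of $g$, and let $\pi_n=\langle f(\bar x)-\bar x,\mathfrak j(x'_{n+1}-\bar x)\rangle$. From convexity and $\|x+y\|^2\le\|x\|^2+2\langle y,\mathfrak j(x+y)\rangle$ we obtain
$$\Phi(x'_{n+1})\le(1-(1-\kappa)\alpha_n)\Phi(x'_n)+2\alpha_n\pi_n-c\Delta_n.\tag{2.3}$$

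We claim that, for each $\eta>0$, eventually $2\alpha_n\pi_n-c\Delta_n\le\eta\alpha_n$. Otherwise $\pi_n>\eta/2$ and $\Delta_n\to0$ along a subsequence. Along it, the distances from $x'_n$ to $Wx'_n$, $Gx'_n$, $w_n$, $R_n$ and $x'_{n+1}$ tend to zero. Since $R_n=Res^P_\lambda(R_n+(w_n-R_n)/t_n)$, we also have
$$\|R_n-Tx'_n\|\le\|R_n-Gx'_n\|+\|w_n-R_n\|/t_n\to0.$$
Thus $x'_{n+1}-Mx'_{n+1}\to0$ along the subsequence, and Lemma 1.4 contradicts $\pi_n>\eta/2$.

By the claim, $\{2\alpha_n\pi_n-c\Delta_n\}$ is negligible. Applying Lemma 1.1 to (2.3) for each $\varepsilon>0$ gives $x'_n\to\bar x$.

*Step 2. A pathwise comparison.* Put $d_n=x_n-x'_n$. Let $u_n=d_n/\|d_n\|$, or a fixed unit vector if $d_n=0$, and define
$$\varphi_n=\mathfrak j(u_n),\qquad D_n=1-\langle u_n,\varphi_{n+1}\rangle\ge0.$$
The number $D_n$ measures the turning of $d_n$, and we show that turning costs length. Subtract the two recursions and apply $\varphi_{n+1}$. Evaluate the term $\beta_n(1-\tau_n)d_n$ exactly and bound the others by their norms. This gives
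$$\begin{aligned}\|d_{n+1}\|\le{}&(\kappa\alpha_n+\beta_n+\gamma_nt_n)\|d_n\|-\beta_n(1-\tau_n)\|d_n\|D_n\\&+\|\gamma_n(1-t_n)d_n+Y_n\|.\end{aligned}$$
In particular, $\|d_{n+1}\|\le\|d_n\|+\|Y_n\|$.

Fix $\varepsilon>0$. If $\|d_n\|\ge\varepsilon$, then $s=\gamma_n(1-t_n)\|d_n\|$ is bounded away from zero. By (1.4) and (1.1), with $c,C$ depending on $\varepsilon$,
$$\|d_{n+1}\|\le\|d_n\|-c\alpha_n+\langle Y_n,\varphi_n\rangle-cD_n+C\rho(\|Y_n\|).$$
Negligibility of $\{\rho(\|Y_n\|)\}$ forces $Y_n\to0$. So Lemma 1.1 gives $d_n\to0$, and hence $x_n\to\bar x$, whenever
$$\{\rho(\|Y_n\|)\}\ \text{ and }\ \{\langle Y_n,\varphi_n\rangle-cD_n\}\ \text{ are negligible for every }c>0.\tag{2.4}$$
So far (2.2) has not been used.

*Step 3. The telescoping term.* Apply (1.5) with $u=u_n$, $\varphi=\varphi_{n+1}$, $h=-v_{n+1}$ and $s=c$. We get
$$\langle v_{n+1}-v_n,\varphi_n\rangle-cD_n\le\langle v_{n+1},\varphi_{n+1}\rangle-\langle v_n,\varphi_n\rangle+2c\rho(\|v_{n+1}\|/c).$$
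The difference on the right telescopes, and $v_n\to0$. The last term is negligible by (1.1). Hence the left side is negligible. So is $\langle e_n,\varphi_n\rangle\le\|e_n\|$.

*Step 4. The martingale term.* Since $x_n$ is $\mathcal F_{n-1}$-measurable, $\langle m_n,\varphi_n\rangle$ is a real martingale difference. We show that it and $\rho(\|m_n\|)$ form negligible sequences almost surely.

Assume (M1). Then $\sum\rho(\|m_n\|)<\infty$ almost surely. By (1.1), $\xi_n=\langle m_n,\varphi_n\rangle$ satisfies $\sum\mathbb E\min\{|\xi_n|,\xi_n^2\}<\infty$. Split $\xi_n$ according to whether $|\xi_n|\le1$, and centre both parts conditionally. The first series is an $L_2$-bounded martingale, and the second converges absolutely almost surely. Thus $\sum\xi_n$ converges almost surely.

Assume (M2). Let $\xi_n$ be either $\langle m_n,\varphi_n\rangle$ or $\rho(\|m_n\|)$, and put $\tilde\xi_n=\xi_n-\mathbb E(\xi_n\mid\mathcal F_{n-1})$. As $|\xi_n|\le\|m_n\|$, the standard sub-Gaussian estimate [20, Sections 2.5–2.6] gives
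$$\mathbb E(e^{s\tilde\xi_n}\mid\mathcal F_{n-1})\le e^{Cs^2\sigma_n^2}\qquad(s\in\mathbb R).$$
The maximal inequality for nonnegative supermartingales then yields, for $\eta>0$,
$$\mathbb P\Big(\max_{J\subset I_k}\sum_J\tilde\xi_n>2\eta\Big)\le2\exp\Big(-\frac{\eta^2}{4C\sum_{I_k}\sigma_n^2}\Big).$$
By (2.1) and the Borel–Cantelli lemma, $\{\tilde\xi_n\}$ is almost surely negligible. The conditional mean is $0$ in the first case. In the second it is at most $C\rho(\sigma_n)$, by (1.1). This proves the assertion.

Finally, (1.1) gives
$$\rho(\|Y_n\|)\le C\big(\|e_n\|+\rho(\|v_n\|)+\rho(\|v_{n+1}\|)+\rho(\|m_n\|)\big).$$
Together with Steps 3 and 4, this shows that (2.4) holds almost surely. □

**Corollary 2.1.** *Let $E$ be uniformly convex and uniformly smooth, assume (C) and (D), and let $\{y_n\}$ be nonrandom. Partition $\mathbb N$ into consecutive finite intervals $K_i$, and let $S_i$ be the largest norm of a sum of consecutive terms $Y_n$ within $K_i$. If*
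$$S_i/|K_i|+\rho(S_i)=o\big(\min_{n\in K_i}\alpha_n\big),$$
*then $x_n\to\bar x$. In particular, $x_n\to\bar x$ if $E$ is also $q$-uniformly smooth, $\alpha_n=n^{-a}$ for large $n$, and (1.3) holds with $b>a(\theta+(1-\theta)/q)$.*

*Proof.* For $n\in K_i$, let $e_n$ be the mean of the $Y_j$ over $K_i$, and put $v_n=\sum_{j\in K_i,\,j<n}(Y_j-e_j)$. Then (2.2) holds with $m_n=0$, $\|e_n\|\le S_i/|K_i|$ and $\|v_n\|\le2S_i$. For the last statement, give the interval starting at $n$ the length $\lceil n^{a(1-1/q)}\rceil$, so that $S_i=o(n^{-a/q})$. □

**Remark 2.1.** If $\sum|\gamma_{n+1}-\gamma_n|<\infty$, as in [11], then (2.2) and (1.3) may be imposed on $y_n$ in place of $\gamma_ny_n$. For (1.3), use summation by parts. For (2.2), use
$$\gamma_n(v_{n+1}-v_n)=(\gamma_{n+1}v_{n+1}-\gamma_nv_n)+(\gamma_n-\gamma_{n+1})v_{n+1}.$$

We turn to necessity. All our examples have $P=Q=0$ and $N_i=Id$ for $i\ge2$, so the operators also satisfy the hypotheses of [11]. The algorithm becomes
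$$x_{n+1}=\alpha_nf(z_n)+(1-\alpha_n-\nu_n)x_n+\nu_nN_1x_n+Y_n,\tag{2.5}$$
where $\nu_n=\zeta_1\beta_n(1-\delta_n)$, $\liminf\nu_n>0$ and $\alpha_n+\nu_n\le1$.

We say that $E$ has property $(S_q)$ if it contains vectors $h_1,h_2$ with
$$\|h_1\|=1,\qquad\|sh_1+th_2\|^q\ge|s|^q+|t|^q\quad(s,t\in\mathbb R).$$
Every space of dimension at least two has $(S_2)$. Indeed, on a plane choose a Euclidean norm dominated by $\|\cdot\|$, with equality at a unit vector $h_1$, and complete $h_1$ to an orthonormal basis. Disjointly supported unit vectors give $(S_p)$ in $L_p$. Thus every $L_p$ of dimension at least two has $(S_q)$ with $q=\min\{p,2\}$.

The next lemma gives a restriction that no cancellation can remove.

**Lemma 2.1.** *Assume (C) and $(S_q)$. In (2.5) take $f\equiv h_1$, $N_1x=\|x\|h_1$, $x_1=h_1$ and $Y_n=\eta_nh_2$ with real $\eta_n$, so that $\bar x=h_1$. If $x_n\to\bar x$, then $\{|\eta_n|^q\}$ is negligible.*

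*Proof.* We have $x_n=s_nh_1+s'_nh_2$, where
$$s_{n+1}-s_n=\alpha_n(1-s_n)+\nu_n(\|x_n\|-s_n),\qquad s'_{n+1}=(1-\alpha_n-\nu_n)s'_n+\eta_n.$$
By assumption, $s_n\to1$ and $s'_n\to0$. Summing the first identity over $I_k$ gives $\sum_{I_k}\nu_n(\|x_n\|-s_n)\to0$. By $(S_q)$, $\|x_n\|-s_n\ge|s'_n|^q/(2q)$ for large $n$. Hence $\{|s'_n|^q\}$ is negligible. It remains to note that $|\eta_n|\le|s'_n|+|s'_{n+1}|$. □

**Theorem 2.2.** *Let $E$ be uniformly convex and $q$-uniformly smooth with property $(S_q)$; for example, let $E=L_p$ have dimension at least two, with $1<p<\infty$ and $q=\min\{p,2\}$. Fix parameters satisfying (C) and numbers $\sigma_n\ge0$. The following are equivalent.*

(i) *For all data satisfying (D), all $x_1$, and every martingale difference sequence $\{y_n\}$ with $\|y_n\|\le\sigma_n$, the sequence (1.2) converges strongly to $\bar x$ almost surely.*

(ii) *$\{\sigma_n^q\}$ is negligible, and $\sigma_n=\sigma'_n+\sigma''_n$ with $\sigma'_n,\sigma''_n\ge0$, where $\{\sigma'_n\}$ is negligible and $\{\sigma''_n\}$ satisfies (2.1).*

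*Proof.* Assume (ii). Put $e_n=(\sigma'_n/\sigma_n)Y_n$ and $m_n=(\sigma''_n/\sigma_n)Y_n$, both zero if $\sigma_n=0$, and $v_n=0$. Then $\|e_n\|\le\sigma'_n$, $\|m_n\|\le\sigma''_n$ and $\rho(\sigma''_n)\le C\sigma_n^q$. Theorem 2.1 applies with (M2).

Assume (i), and take $y_n=\epsilon_n\sigma_nh_2/\|h_2\|$ with independent uniformly distributed signs. Lemma 2.1 and $\liminf\gamma_n>0$ show that $\{\sigma_n^q\}$ is negligible.

Next take $f=0$ and $N_1=Id$. Then $Y_n=x_{n+1}-x_n+\alpha_nx_n$, and $x_n\to0$ almost surely. Consequently the independent variables $Z_k=\sum_{I_k}\epsilon_n\gamma_n\sigma_n$ tend to zero almost surely. By the second Borel–Cantelli lemma, $\sum_k\mathbb P(Z_k\ge\eta)<\infty$ for every $\eta>0$. A diagonal choice gives positive $\eta_k\to0$ such that the numbers $p_k=\mathbb P(Z_k\ge\eta_k)$ are summable.

For large $k$, define $t_k>0$ by $A^{-1}e^{-At_k^2}=p_k+2^{-k}$. Lemma 1.6 forces $K(w,t_k)<A\eta_k$ for $w=(\gamma_n\sigma_n)_{n\in I_k}$. Hence $w=w'+w''$ with
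$$\|w'\|_1\le A\eta_k,\qquad\|w''\|_2\le A\eta_k/t_k.$$
Truncating $w'_n$ to $[0,w_n]$ increases neither $|w'_n|$ nor $|w_n-w'_n|$, so both parts may be taken nonnegative. Dividing by $\gamma_n$ gives $\sigma_n=\sigma'_n+\sigma''_n$ with
$$\sum_{I_k}\sigma'_n\le C\eta_k,\qquad\sum_{I_k}(\sigma''_n)^2\le C\eta_k^2/t_k^2.$$
On the finitely many remaining blocks take $\sigma''_n=0$. For fixed $\varepsilon$ and large $k$, the $k$-th term of (2.1) for $\{\sigma''_n\}$ is at most $e^{-At_k^2}=A(p_k+2^{-k})$. This proves (ii). □

**Remark 2.2.** Let $\alpha_n=1/n$ for large $n$, so that $\log n_k$ has order $k$. Without cancellation, errors of size $1/n$ can already destroy convergence to $\bar x$, as $f=0$, $N_1=Id$ shows. For martingale errors in $L_p$ the borderline amplitude is
$$n^{-1/p}\quad(1<p<2),\qquad(n\log\log n)^{-1/2}\quad(2\le p<\infty).$$
If $\sigma_n$ is little-$o$ of this amplitude, then (ii) holds with $\sigma'_n=0$. For every positive multiple of it, (ii) fails. This is immediate for $p<2$. For $p\ge2$, $\sum_{I_k}\sigma_n^2$ has order $1/\log k$, while any negligible $0\le\sigma'_n\le\sigma_n$ has $\sum_{I_k}(\sigma'_n)^2=o(n_k^{-1/2})$. So $\{\sigma''_n\}$ violates (2.1).

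**Theorem 2.3.** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p<\infty$. Fix parameters satisfying (C), with $\alpha_n=n^{-a}$ for large $n$, $0<a\le1$. Let $b>0$ and $\theta\in[0,1]$. Then (1.2) converges strongly to $\bar x$ for all data satisfying (D), all $x_1$, and all nonrandom perturbations satisfying (1.3) if and only if*
$$b>a\max\Big\{\frac1p,\frac{1+\theta}2\Big\}.$$

*Proof.* With $q=\min\{p,2\}$, the condition says that $b>a/q$ and $b>a(1+\theta)/2$.

*Sufficiency.* We verify (2.4). First, $\rho(\|Y_n\|)\le Cn^{-bq}=o(\alpha_n)$.

Fix $c>0$, and let $k$ be large. Since $\alpha_n\ge1/n$ and $\sum_{I_k}\alpha_n\le2$, we have $n_{k+1}\le Cn_k$, and hence $|I_k|\le Cn_k^a$. Put $\sigma=n_k^{-b}$, and choose an integer $\Lambda\ge1$ such that $L=2^\Lambda$ satisfies $n_k^{a/2}<L\le2n_k^{a/2}$.

For an interval $K\subset I_k$ with first index $n$, set
$$Y(K)=\sum_{i\in K}Y_i,\qquad Z(K)=\sum_{i\in K}\langle Y_i,\varphi_i-\varphi_n\rangle.$$
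Suppose that $|K|\le2^j$ and that $K$ is split into consecutive intervals $K',K''$, the second starting at $m$. Then
$$Z(K)=Z(K')+Z(K'')+\langle Y(K''),\varphi_m-\varphi_n\rangle.$$
Use (1.5) with $s=c/(C_p\Lambda2^j)$, followed by Lemma 1.5 and (1.3). This gives
$$\langle Y(K''),\varphi_m-\varphi_n\rangle\le\frac c\Lambda\sum_{i\in K}D_i+C(\Lambda2^j)^{q-1}(\sigma2^{j\theta})^q.$$

Now start from an interval $K$ of length at most $L$ and bisect repeatedly down to singletons, on which $Z$ vanishes. At level $j=\Lambda,\dots,1$ we split at most $L2^{-j}$ disjoint intervals of length at most $2^j$. Adding all contributions and the term $\langle Y(K),\varphi_n\rangle$, we find
$$\sum_{i\in K}\big(\langle Y_i,\varphi_i\rangle-cD_i\big)\le C\sigma L^\theta+C\Lambda^{q-1}\sigma^qL\sum_{j=1}^\Lambda2^{j(q(1+\theta)-2)}.$$
The last sum is at most $\Lambda(1+L^{q(1+\theta)-2})$. Every interval $J\subset I_k$ is a disjoint union of at most $CL$ such intervals $K$. Therefore
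$$\sum_{i\in J}\big(\langle Y_i,\varphi_i\rangle-cD_i\big)\le C\sigma L^{1+\theta}+C\Lambda^q\big(\sigma^qL^2+(\sigma L^{1+\theta})^q\big).$$
Both $\sigma L^{1+\theta}$ and $\sigma^qL^2$ decay like negative powers of $n_k$, while $\Lambda=O(\log n_k)$. Thus (2.4) holds.

*Necessity of $b>a/q$.* Take $Y_n=(-1)^nn^{-b}h_2$ for large $n$, and $Y_n=0$ before. This satisfies (1.3) for every $\theta$. If $bq\le a$, then $\{n^{-bq}\}$ is not negligible, and Lemma 2.1 gives data for which $x_n\not\to\bar x$.

*Necessity of $b>a(1+\theta)/2$.* We make the errors resonate with slow rotations. For all sufficiently large $k$, put
$$L_k=\lfloor2^{ak/2}\rfloor\ge8,\qquad\vartheta_k=2\pi/L_k,\qquad J_k=[2^k,2^k+L_k^2).$$
The intervals $J_k$ are disjoint.

Disjointly supported functions span an isometric copy of $\ell_p$ in $E$ that is the range of a norm-one projection. Write this copy as the $\ell_p$-sum of the spaces $\ell_p(\mathbb Z/L_k\mathbb Z)$. Let $N_1$ be the projection followed by the cyclic shift in each summand. Take $f=0$ and $x_1=0$, so that $\bar x=0$.

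For $\xi\in\mathbb C$, let $\iota_k(\xi)$ be the vector of the $k$-th summand with coordinates $L_k^{-1/p}\operatorname{Re}(\xi e^{\mathrm ij\vartheta_k})$. Then
$$N_1\iota_k(\xi)=\iota_k(e^{\mathrm i\vartheta_k}\xi),\qquad|\xi|/2\le\|\iota_k(\xi)\|\le|\xi|.$$
The lower bound holds because $|\cos|\ge\cos^2$, and $\cos^2$ has mean $1/2$ over these equally spaced angles.

For $n\in J_k$, let $\mu_n=1-\alpha_n-\nu_n+\nu_ne^{\mathrm i\vartheta_k}$. Since $\alpha_n\le L_k^{-2}$,
$$0\le\arg\mu_n\le\vartheta_k,\qquad1-21L_k^{-2}\le|\mu_n|\le1,\qquad\sin(\arg\mu_n)\ge\nu_n\sin\vartheta_k\ge c/L_k.$$
Separately for each $k$, put $\psi_{2^k}=0$, $\psi_{n+1}=\psi_n+\arg\mu_n$ and $B_k=2^{-bk}L_k^\theta$, and define
$$Y_n=B_k\,\iota_k(e^{\mathrm i\psi_{n+1}}-e^{\mathrm i\psi_n})\qquad(n\in J_k).$$
Set $Y_n=0$ for all other $n$.

A sum of $l$ consecutive terms within $J_k$ has norm at most $B_k\min\{2,l\vartheta_k\}\le2\pi2^{-bk}l^\theta$. An interval starting at $n$ meets only those $J_k$ with $2^{k+1}>n$. Summing a geometric series gives (1.3).

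By (2.5), the $k$-th component of $x_n$ vanishes at $n=2^k$. During the next $L_k^2$ steps it equals $\iota_k(\xi_n)$, where
$$\xi_{n+1}=\mu_n\xi_n+B_k(e^{\mathrm i\psi_{n+1}}-e^{\mathrm i\psi_n}).$$
The numbers $\chi_n=\operatorname{Im}(e^{-\mathrm i\psi_n}\xi_n)$ satisfy $\chi_{n+1}=|\mu_n|\chi_n+B_k\sin(\arg\mu_n)$. Since $(1-21L_k^{-2})^{L_k^2}$ is bounded away from zero, we obtain
$$\|x_{2^k+L_k^2}\|\ge cB_kL_k=c\,2^{-bk}L_k^{1+\theta}.$$
If $b\le a(1+\theta)/2$, the right side does not tend to zero. □

**Remark 2.3.** In a general uniformly convex, $q$-uniformly smooth space, Corollary 2.1 requires $b>a(\theta+(1-\theta)/q)$. By Theorem 2.3, this is optimal for that class of spaces when $q=2$ or $\theta\in\{0,1\}$. We do not determine the optimal exponent for the whole class when $q<2$ and $0<\theta<1$.

We close with convex minimization under correlated errors, where all three terms of (2.2) are used.

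**Theorem 2.4.** *Let $H$ be a Hilbert space, $f$ a contraction on $H$, and $\omega:H\to(-\infty,\infty]$ proper, convex and lower semicontinuous. Let the $N_i$ be nonexpansive, with $\Omega=\bigcap_i\mathrm{Fix}(N_i)\cap\arg\min\omega\ne\emptyset$. Assume (C), $\sum|\gamma_{n+1}-\gamma_n|<\infty$, and $\alpha_n=n^{-a}$ for large $n$.*

*Let $\{X_n\}_{n\ge0}$ be an irreducible Markov chain on a finite set, and let $\chi$ be an $H$-valued function on that set with stationary mean zero. If $b>a/2$, then the sequence*
$$\begin{cases}x_1\in H,\quad z_n=(1-\delta_n)W_nx_n+\delta_nx_n,\\ \xi_n=\arg\min_{z\in H}\Big\{\omega(z)+\dfrac{\|z-x_n-n^{-b}\chi(X_n)\|^2}{2r_n}\Big\},\\ x_{n+1}=\alpha_nf(z_n)+\beta_nz_n+\gamma_n\xi_n\end{cases}$$
*converges strongly, almost surely, to $\bar x=Proj^H_\Omega f(\bar x)$. The conclusion can fail for $b=a/2$.*

*Proof.* This is (1.2) with $P=\partial\omega$ and $Q=0$. Let $\Pi$ be the transition operator of the chain. Since $\chi$ has stationary mean zero, the Poisson equation $\chi=\psi-\Pi\psi$ has a solution $\psi$. With $s_n=\gamma_nn^{-b}$, the decomposition (2.2) holds for
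$$m_n=s_n\big(\psi(X_n)-\Pi\psi(X_{n-1})\big),\quad v_n=-s_n\Pi\psi(X_{n-1}),\quad e_n=(s_{n+1}-s_n)\Pi\psi(X_n).$$
Here $\sum\|e_n\|<\infty$, and $\|v_n\|,\|m_n\|\le\sigma_n:=Cn^{-b}$. Moreover, $\rho(\sigma_n)\le\sigma_n^2=o(\alpha_n)$ and
$$\sum_{I_k}\sigma_n^2\le Cn_k^{a-2b}\le Ck^{a-2b},$$
which gives (2.1). So Theorem 2.1 applies with (M2).

For $b=a/2$ and $\dim H\ge2$, take $\omega=0$ and $\chi(X_n)=\pm h_2$ with independent uniformly distributed signs. Lemma 2.1 with $q=2$ gives data for which $x_n\not\to\bar x$. □
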